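\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newcommand{\m}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\tuple}[1]{\ensuremath{\langle{#1}\rangle}}
\newcommand{\CC}{\mathcal C}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\eoe}{\hfill\ensuremath{\triangleleft}}

\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{The expressive power of supported answers to continuous queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A supported answer to a continuous query says that some future facts would make the query true, but only with help from the data seen so far.
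We ask which properties of that data can be expressed by the existence of such an answer.

We give exact characterizations for Temporal Datalog queries without object constants that ask a yes/no question about the current time point, where hypotheses may use predicates absent from the history.
Without negation and with an unlimited supply of objects, the expressible properties are the recursively enumerable unions of conjunctive queries with inequalities whose relational parts have bounded treewidth.
Thus support is undecidable for some fixed query, yet it cannot express unsolvability of linear equations modulo~2.
Over a given finite set of objects, with no more elapsed time points than objects, we obtain a similar characterization inside PSPACE.
In the latter setting, connected programs with $T$-stratified negation express exactly the properties in EXPSPACE that are invariant under renaming of objects.
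\end{abstract}

\section{Introduction}

A system that monitors a data stream often cannot settle a query at once, because the outcome depends on facts that have yet to arrive.
Cruz-Filipe, Gaspar and Nunes~\cite{CGN} propose that it should report \emph{hypothetical answers} in the meantime, listing future facts that would make the query true.
Many of these owe nothing to what the stream has delivered.
Their framework therefore singles out the \emph{supported} answers, whose hypotheses imply the query together with the history, but not on their own.

Having a supported answer is itself a property of the history, and it is natural to ask which properties arise in this way.
The answer determines what users can learn from being told that there is evidence, and what an exact algorithm must be able to compute.
As far as we know, the question has not been considered before.

The requirement that hypotheses be insufficient on their own turns out to be powerful.
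By declaring some futures sufficient, a program excludes them from consideration.
In this way, even a program without negation can insist that the future describe an ordering of objects and a whole computation.
One might then expect every monotone property of suitable complexity to be expressible.
This is false: hypotheses can certify that two objects differ, but not that only one object plays a given role.
We determine exactly what this limitation costs.

\paragraph{Contribution}
We consider queries $\tuple{P(T),\Pi}$ without object constants, and ask whether the current time point is a supported answer.
Histories use a fixed set of predicates, while hypotheses may use others as well.
In the \emph{open} reading, hypotheses may mention new objects.
In the \emph{closed} reading, they are confined to a given set of $n$ objects, and we assume that the history spans at most $n$ time points.
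A \emph{pattern} is a conjunctive query with inequalities; its treewidth is measured ignoring the inequalities.
\begin{itemize}
\item Without negation, the open reading expresses exactly the recursively enumerable unions of non-empty, safe patterns of bounded treewidth (Theorem~\ref{thm:open}).
\item Without negation, the closed reading expresses exactly the PSPACE properties in which every member is accounted for by a non-empty pattern with a tree decomposition of bounded width and at most exponential height (Theorem~\ref{thm:closed}).
\item For connected programs with $T$-stratified negation, the closed reading expresses exactly the EXPSPACE properties that are invariant under renaming (Theorem~\ref{thm:neg}).
\end{itemize}
None of these results assumes an order or an equality predicate on objects.

\paragraph{Structure}
Section~\ref{sec:backgr} fixes notation.
Section~\ref{sec:classes} defines support classes and states the two characterizations for programs without negation.
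Section~\ref{sec:covers} proves that the conditions for the closed reading are necessary.
Section~\ref{sec:constr} proves them sufficient, derives the result for the open reading, and draws some consequences.
Section~\ref{sec:neg} treats negation.
Earlier work is discussed in Section~\ref{sec:rw}, and Section~\ref{sec:concl} concludes.

\section{Background}
\label{sec:backgr}

\subsection{Temporal Datalog and supported answers}

\paragraph{Syntax}
We work in Temporal Datalog~\cite{CI,Ronca}, as presented in~\cite{CGN}.
Every predicate has zero or more object arguments, followed by one time argument.
A time term is a natural number or has the form $T+j$, where $T$ ranges over $\mathbb N$ and $j$ is an integer.
A program is a finite set of rules in which each variable of the head occurs in the body.
Predicates that head a rule with non-empty body are IDB, and the others are EDB.
Throughout, programs have no object constants and no built-in predicates, and a \emph{query} is a pair $Q=\tuple{P(T),\Pi}$ where the IDB predicate $P$ has no object arguments.
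Negation appears only in Section~\ref{sec:neg}.

\paragraph{Semantics}
A \emph{ground rule} is a variable-free instance of a rule in which no timestamp is negative.
For a set of facts $F$, we have $\Pi\cup F\models\alpha$ iff $\alpha$ has a finite derivation tree built from ground rules and elements of $F$.
The \emph{height} of a derivation is the largest number of rule applications on a branch.

A program is \emph{connected} if no rule has a temporal variable that is missing from its head.
Without negation, we can assume this without loss of generality.
Indeed, if $T'$ occurs only in the body of a rule, let $\beta$ be the conjunction of the atoms containing it and $\vec X$ be their object variables.
Replace $\beta$ by $\m{Aux}(\vec X,0)$ for a new predicate \m{Aux}, and add the rules $\beta\to\m{Aux}(\vec X,T')$ and $\m{Aux}(\vec X,T+1)\to\m{Aux}(\vec X,T)$.

\paragraph{Supported answers}
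Let $D$ be the history at time $\tau$, a finite set of EDB facts with timestamps at most $\tau$.
Following~\cite{CGN}, a supported answer with substitution $[T:=\tau]$ has two further components.
Its \emph{hypotheses} form a minimal finite set $H$ of EDB facts with timestamps greater than $\tau$ such that $\Pi\cup D\cup H\models P(\tau)$, and they must satisfy $\Pi\cup H\not\models P(\tau)$.
Its \emph{evidence} is a minimal, and necessarily non-empty, set $E\subseteq D$ such that $\Pi\cup E\cup H\models P(\tau)$.

\subsection{Computations as sequences of structures}

We write $[n]$ for $\{0,\ldots,n-1\}$ with its usual order.
The following encoding is the core of the classical proof that iterating first-order formulas captures PSPACE on ordered structures~\cite{Vardi82}; see also~\cite[Chapter~17]{AHV}.
The additional relations hold the state, head position and tape, with cells indexed by tuples.

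\begin{proposition}
\label{prop:runs}
Consider a deterministic polynomial-space machine whose inputs are structures on $[n]$, $n\geq1$, over a finite relational signature $\Gamma_0$.
There are a finite relational signature $\Gamma\supseteq\Gamma_0$, first-order sentences \m{Init} and \m{Halt} over $\Gamma$ and $<$, and a first-order sentence \m{Step} over two copies of $\Gamma$ and $<$, with the following property.

Call a sequence $M_0,\ldots,M_m$ of $\Gamma$-structures on $[n]$ a \emph{run} if $M_0\models\m{Init}$, $(M_j,M_{j+1})\models\m{Step}$ for all $j<m$, and $M_m\models\m{Halt}$.
Then all structures in a run have the same $\Gamma_0$-part, and a run $M_0,\ldots,M_m$ with a given $\Gamma_0$-part exists iff the machine accepts that part in exactly $m$ steps.
\end{proposition}

\section{Support classes}
\label{sec:classes}

Fix a finite non-empty set $\Sigma$ of EDB predicates, from which histories are built.
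A program may have further EDB predicates, which can appear in hypotheses.

\begin{definition}
A \emph{situation} is a triple $A=\tuple{O_A,\tau_A,D_A}$, where $O_A$ is a finite set of objects, $\tau_A<|O_A|$ is a time point, and $D_A$ is a set of $\Sigma$-facts over $O_A$ with timestamps at most $\tau_A$.
It is \emph{blank} if $D_A=\emptyset$.
To \emph{pad} $A$ is to add objects to $O_A$.
\end{definition}

A situation with $n$ objects has size polynomial in $n$.
Complexity always refers to a fixed query, with the situation as input.

\begin{definition}
A \emph{witness} for $Q=\tuple{P(T),\Pi}$ in $A$ is a finite set $H$ of EDB facts with timestamps greater than $\tau_A$ such that
\[\Pi\cup D_A\cup H\models P(\tau_A)\qquad\text{and}\qquad\Pi\cup H\not\models P(\tau_A)\,.\]
The \emph{open support class} $\Op(Q)$ consists of the situations that have a witness.
The \emph{closed support class} $\Cl(Q)$ consists of the situations $A$ that have a witness over $O_A$.
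\end{definition}

A witness exists iff $[T:=\tau_A]$ is the substitution of a supported answer, since shrinking $H$ to a minimal set with the first property preserves the second.
Moreover, $A\in\Op(Q)$ iff some padding of $A$ is in $\Cl(Q)$.
The bound $\tau_A<|O_A|$ costs nothing in the open reading, where padding has no effect.
In the closed reading it is a real restriction.

\begin{example}
\label{ex:net}
A network reports its links, sources, destinations and tapped routers, so $\Sigma=\{\m{Link},\m{Src},\m{Dst},\m{Tap}\}$.
Forwarding decisions arrive through a further predicate \m{Fwd}.
An alarm is raised if the next decisions create a loop, or send traffic past a tap.
\begin{align*}
\m{Fwd}(X,Y,T)&\to\m{Route}(X,Y,T)\\
\m{Route}(X,Y,T)\wedge\m{Route}(Y,Z,T)&\to\m{Route}(X,Z,T)\\
\m{Route}(X,X,T+1)&\to\m{Alarm}(T)\\
\m{Link}(X,Y,T)\wedge\m{Fwd}(X,Y,T+1)&\to\m{Flow}(X,Y,T)\\
\m{Flow}(X,Y,T)\wedge\m{Flow}(Y,Z,T)&\to\m{Flow}(X,Z,T)\\
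\m{Src}(X,T)\wedge\m{Flow}(X,Y,T)\wedge\m{Tap}(Y,T)\wedge\m{Flow}(Y,Z,T)\wedge\m{Dst}(Z,T)&\to\m{Alarm}(T)
\end{align*}
A loop raises the alarm by itself, so the \m{Fwd}-facts of a witness at time $\tau+1$ form an acyclic graph.
The walk found by the last rule therefore repeats no router.
Conversely, forwarding along such a walk gives a witness.
Hence the alarm is supported iff the current links contain a \emph{simple} path from a source to a destination with a tap in its interior.
This property is NP-complete~\cite{FHW}, although the query can be evaluated in polynomial time.
\eoe
\end{example}

The property in this example is an infinite union of path-shaped conjunctive queries, each with inequalities between all its variables.
We show that this is typical.

\begin{definition}
A \emph{pattern} $q$ consists of a time point $\tau$ and finite sets of object variables, of $\Sigma$-atoms over these variables with constant timestamps at most $\tau$, and of inequalities between the variables.
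A situation $B$ is a \emph{model} of $q$ if $\tau_B=\tau$ and some map from the variables to $O_B$ satisfies the inequalities and sends all atoms into $D_B$.
The pattern is \emph{proper} if it has at least one atom and each variable occurs in an atom.

We call $q$ a \emph{$(k,r)$-pattern} if there is a finite rooted tree, with at most $r$ nodes on each branch and a \emph{bag} of at most $k$ variables at each node, such that:
\begin{itemize}
\item the variables of each atom lie together in some bag;
\item the nodes whose bags contain a given variable form a non-empty connected set.
\end{itemize}
It has \emph{width at most $k$} if it is a $(k,r)$-pattern for some $r$.
\end{definition}

Inequalities play no part in the width.
We write $e_k(n)$ for $2^{kn^k}$.

\begin{theorem}[Closed reading]
\label{thm:closed}
A class $\CC$ of situations equals $\Cl(Q)$ for some negation-free query $Q$ iff:
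\begin{enumerate}[(i)]
\item $\CC$ is in PSPACE;
\item $\CC$ contains no blank situation;
\item for some $k\geq1$, every $A\in\CC$ is a model of a $(k,e_k(|O_A|))$-pattern all of whose models are in $\CC$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Open reading]
\label{thm:open}
A class $\CC$ of situations equals $\Op(Q)$ for some negation-free query $Q$ iff $\CC$ is recursively enumerable and, for some $k\geq1$, it is the union of the classes of models of a family of proper patterns of width at most $k$.
\end{theorem}

\section{From queries to patterns}
\label{sec:covers}

\subsection{Covers}

We relate queries to patterns through a variant of the existential pebble game of Kolaitis and Vardi~\cite{KV}.
In this variant, each object of $B$ is committed in advance to playing the role of at most one object of $A$.

\begin{definition}
Let $k\geq1$, let $A$ and $B$ be situations with $\tau_A=\tau_B$, and let $h$ be a partial map from $O_B$ to $O_A$.
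A \emph{section} on a set $U\subseteq O_A$ with $|U|\leq k$ is a map $s:U\to\dom h$ such that $h(s(a))=a$ for all $a\in U$, and $s$ sends each fact of $D_A$ whose objects all lie in $U$ into $D_B$.

Every section is \emph{$0$-good}.
A section $s$ on $U$ is \emph{$(r+1)$-good} if, for every $V\subseteq O_A$ with $|V|\leq k$, some $r$-good section on $V$ agrees with $s$ on $U\cap V$.
We call $B$ a \emph{$(k,r)$-cover} of $A$ if, for some $h$, the empty map is an $r$-good section.
\end{definition}

Restrictions of $r$-good sections are $r$-good.
By induction on $r$, every $(r+1)$-good section is $r$-good.

\begin{lemma}
\label{lem:cover-model}
If $A$ is a model of a $(k,r)$-pattern $q$, then so is every $(k,r)$-cover $B$ of $A$.
\end{lemma}
\begin{proof}
Let $g$ satisfy $q$ in $A$, and let $U_u$ be the image under $g$ of the bag at node $u$.
Starting from the empty section and going down the tree, choose for the $i$-th node $u$ of each branch an $(r-i)$-good section $s_u$ on $U_u$ that agrees with the section at its parent.
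Put $g'(X)=s_u(g(X))$ for any $u$ whose bag contains $X$.
These nodes form a connected set, so $g'$ is well defined.
It sends atoms into $D_B$ because each atom lies in a bag, and it satisfies the inequalities because $h\circ g'=g$.
\end{proof}

\begin{lemma}
\label{lem:unravel}
For all $A$, $k$ and $r$, there is a $(k,r+1)$-pattern that has $A$ as a model and whose models are all $(k,r)$-covers of $A$.
\end{lemma}
\begin{proof}
Take the tree of all sequences $u=(U_1,\ldots,U_i)$, $0\leq i\leq r$, of subsets of $O_A$ of size at most $k$.
Let $U_u$ be the last set in $u$, and $\emptyset$ at the root.
The bag at $u$ has a variable $X_{u,a}$ for each $a\in U_u$, and we identify $X_{u,a}$ with $X_{v,a}$ whenever $v$ is a child of $u$ and $a\in U_u\cap U_v$.
For each $u$, include as atoms the facts of $D_A$ whose objects all lie in $U_u$, with each $a$ replaced by $X_{u,a}$.
Include $X_{u,a}\neq X_{v,b}$ whenever $a\neq b$, and use the time point $\tau_A$.

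The map $X_{u,a}\mapsto a$ shows that $A$ is a model.
If $g$ satisfies the pattern in $B$, then the inequalities ensure that $h(g(X_{u,a}))=a$ defines a partial map $h$.
By induction from the leaves, $a\mapsto g(X_{u,a})$ is an $(r-i)$-good section when $u$ has length $i$.
At the root, this says that $B$ is a $(k,r)$-cover.
\end{proof}

\begin{lemma}
\label{lem:lift}
Suppose that each rule of $\Pi$ has at most $k$ object variables, that $H$ is a witness over $O_A$ for $Q=\tuple{P(T),\Pi}$ in $A$, and that $P(\tau_A)$ has a derivation of height at most $r$ from $D_A\cup H$.
Then every $(k,r)$-cover $B$ of $A$ is in $\Cl(Q)$.
\end{lemma}
\begin{proof}
Let $H'$ be the finite set of all facts over $\dom h$ that $h$ sends into $H$.
Applying $h$ to a derivation from $H'$ gives a derivation from $H$, so $\Pi\cup H'\not\models P(\tau_A)$.

We prove the following by induction on $i$: if $\alpha$ has a derivation of height at most $i$ from $D_A\cup H$, and $s$ is an $i$-good section defined on the objects of $\alpha$, then $s(\alpha)$ is derivable from $D_B\cup H'$.
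If $\alpha\in D_A$ then $s(\alpha)\in D_B$, and if $\alpha\in H$ then $s(\alpha)\in H'$.
Otherwise the derivation ends with a ground rule, whose set of objects $V$ has size at most $k$.
Choose an $(i-1)$-good section $s'$ on $V$ that agrees with $s$.
Applying $s'$ to that rule gives a ground rule with head $s'(\alpha)=s(\alpha)$, whose body is derivable by induction hypothesis.

Taking $\alpha=P(\tau_A)$ and the empty section shows that $H'$ is a witness in $B$.
\end{proof}

\subsection{Bounding witnesses}

\begin{proposition}[Complexity]
\label{prop:pspace}
Let $Q=\tuple{P(T),\Pi}$ be negation-free and connected.
Then $\Cl(Q)$ is in PSPACE.
Furthermore, there is $c\geq1$ such that every $A\in\Cl(Q)$ with $n$ objects has a witness $H$ over $O_A$ for which both $|H|$ and the height of some derivation of $P(\tau_A)$ from $D_A\cup H$ are less than $e_c(n)$.
\end{proposition}
\begin{proof}
Write $\tau=\tau_A$.
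Consider triples $\tuple{I,\prec,J}$, where $I$ and $J$ are sets of facts over $O_A$, the set $I$ is finite and linearly ordered by $\prec$, and:
\begin{enumerate}[(1)]
\item $P(\tau)\in I\setminus J$;
\item each $\alpha\in I$ is in $D_A$, or is an EDB fact of $J$ with timestamp greater than $\tau$, or is the head of a ground rule whose body facts are in $I$ and precede $\alpha$;
\item $J$ is closed under the ground rules.
\end{enumerate}
A witness $H$ gives such a triple: list the facts of a derivation of $P(\tau)$ from the leaves upwards, dropping repetitions, and let $J$ be the least model of $\Pi\cup H$.
Conversely, given a triple, the EDB facts of $I\cap J$ with timestamp greater than $\tau$ form a witness, with a derivation of height at most $|I|$.

Let $d\geq1$ bound the absolute values of the integers in $\Pi$.
By connectedness, each timestamp in a ground rule is at most $d$ or is within $2d$ of the timestamp of the head.
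Put $t_0=\tau+3d+1$.
For $t\geq t_0$, the \emph{frame} at $t$ is the restriction of the triple to the timestamps in a fixed part $[0,\tau+d]$ and a moving part $[t-2d,t+2d]$, where the latter are recorded relative to $t$.
Frames have size polynomial in $n$.
Conditions~(2) and~(3), for facts and heads with timestamp $t$, amount to a test on the frame at $t$ that does not depend on $t$.
Condition~(1), and the conditions for timestamps below $t_0$, amount to a second test on the frame at $t_0$.

Form a graph whose nodes are the possible frames that pass the first test.
Draw an edge from one frame to another if, when placed at consecutive time points, they agree on $I$, $\prec$ and $J$ over their shared timestamps.
Call a frame \emph{initial} if it also passes the second test, and \emph{quiet} if its moving part has no element of $I$.

A triple yields an infinite path that starts at an initial frame and eventually stays among quiet frames.
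Conversely, such a path determines $J$ and a finite set $I$.
The orders of its frames can be merged one at a time: a new frame meets the earlier ones only in what it shares with its predecessor, and two linear orders that agree on their common elements have a common linear extension.
So the path yields a triple.

Hence $A\in\Cl(Q)$ iff a cycle of quiet frames is reachable from an initial frame.
This can be checked in nondeterministic polynomial space, and so in PSPACE by Savitch's theorem.
A shortest path to the cycle repeats no frame, so $|I|$ can be taken at most exponential in a polynomial in $n$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:closed}]
We may assume that $Q$ is connected, so~(i) holds by Proposition~\ref{prop:pspace}.
In a blank situation the two requirements on a witness contradict each other, which gives~(ii).
For~(iii), let $k$ be at least the constant $c$ of that proposition and at least the number of object variables in any rule.
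Each $A\in\Cl(Q)$ has a witness with a derivation of some height $r<e_k(|O_A|)$.
By Lemma~\ref{lem:lift}, all models of the pattern from Lemma~\ref{lem:unravel} are in $\Cl(Q)$.
\end{proof}

\section{From patterns to queries}
\label{sec:constr}

Let $\CC$ satisfy conditions (i)--(iii) of Theorem~\ref{thm:closed}, where we may take $k\geq2$.
By Lemma~\ref{lem:cover-model},
\begin{equation}
\label{eq:closure}
\text{every $(k,e_k(|O_A|))$-cover of a situation $A\in\CC$ is in $\CC$.}
\end{equation}
In particular, $\CC$ is closed under renaming of objects.

We construct a program $\Pi_\CC$ that expects the future to describe a situation $A$, together with a computation showing that $A\in\CC$.
The program cannot check that the actual history contains a copy of $A$.
Instead, it checks that the actual situation covers $A$, spending one time point on each round of the game.

The \emph{code} of a situation $A$ with $O_A=[n]$ is the structure on $[n]$ with the relations $\m{Now}=\{\tau_A\}$ and $\hat R=\{(\vec a,i)\mid R(\vec a,i)\in D_A\}$ for $R\in\Sigma$.
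Choose a deterministic polynomial-space machine that accepts exactly the codes of members of $\CC$, and that uses a counter to take at least $e_k(n)$ steps before accepting.
Let $\Gamma$, \m{Init}, \m{Step} and \m{Halt} be given by Proposition~\ref{prop:runs}.

\subsection{The program}

The additional EDB predicates are \m{Min}, \m{Max}, \m{Succ}, and two predicates $G^+$ and $G^-$ for each $G\in\Gamma$.
In rules, we omit the time argument of an atom when it is $T$.
To \emph{spread} a predicate $F$ is to add the rules
\[F(\vec X)\to F^*(\vec X)\qquad F^*(\vec X,T)\to F^*(\vec X,T+1)\qquad F^*(\vec X,T+1)\to F^*(\vec X,T)\,,\]
so that $F^*(\vec a)$ holds at all times if $F(\vec a)$ holds at some time, and never otherwise.
We spread \m{Min}, \m{Max}, \m{Succ} and an IDB predicate \m{Err}.

To explain the remaining rules, fix a situation $B$ and a finite set $H$ of EDB facts over $O_B$ with timestamps greater than $\tau=\tau_B$.
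``Derivable'' means derivable from $D_B\cup H$.

\paragraph{Levels}
The \emph{level} $L_i$ is the set of objects reachable from a $\m{Min}^*$-object in exactly $i$ steps along $\m{Succ}^*$.
The rules
\begin{align*}
\m{Min}^*(X)\wedge\m{Min}^*(Y)&\to\m{Same}(X,Y)\\
\m{Same}(X,Y)\wedge\m{Succ}^*(X,X')\wedge\m{Succ}^*(Y,Y')&\to\m{Same}(X',Y')\\
\m{Same}(X,Y)\wedge\m{Succ}^*(Y,Z)&\to\m{Less}(X,Z)\\
\m{Less}(X,Y)\wedge\m{Succ}^*(Y,Z)&\to\m{Less}(X,Z)
\end{align*}
derive $\m{Same}(a,b)$ iff $a,b\in L_i$ for some $i$, and $\m{Less}(a,b)$ iff $a\in L_i$ and $b\in L_j$ for some $i<j$.

\paragraph{Errors}
The following rules, where $G$ ranges over $\Gamma$, make ill-formed hypotheses sufficient on their own.
\begin{align*}
\m{Less}(X,X)&\to\m{Err} &
\m{Max}^*(X)\wedge\m{Less}(X,Y)&\to\m{Err}\\
G^+(\vec X)\wedge G^-(\vec Y)\wedge\textstyle\bigwedge_i\m{Same}(X_i,Y_i)&\to\m{Err} &
\m{Err}^*&\to P
\end{align*}
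Call $H$ \emph{clean} if no \m{Err}-fact is derivable.
Since \m{Err} does not depend on the predicates in $\Sigma$, cleanness is a property of $H$ alone, and every witness is clean.

If $H$ is clean, then the levels are pairwise disjoint.
The non-empty ones are $L_0,\ldots,L_{n-1}$ for some $n$, and only $L_{n-1}$ can contain a $\m{Max}^*$-object.
Define $h(b)=i$ for $b\in L_i$.
For each time point $t$, let $M^t$ be the $\Gamma$-structure on $[n]$ that interprets $G$ as
\[\{h(\vec b)\mid \vec b\text{ lies in }\dom h\text{ and }G^+(\vec b,t)\in H\}\,.\]
By cleanness, if $\vec b$ lies in $\dom h$ and $G^-(\vec b,t)\in H$, then $G(h(\vec b))$ is false in $M^t$.
Note that a level may contain many objects.

\paragraph{History}
For each $R\in\Sigma$, we turn timestamps into objects.
\begin{align*}
\m{Min}^*(X,0)&\to\m{At}(X,0) &
\m{At}(X,T)\wedge\m{Succ}^*(X,Y,T)&\to\m{At}(Y,T+1)\\
R(\vec X)\wedge\m{At}(Y)&\to R^\circ(\vec X,Y) &
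R^\circ(\vec X,Y,T)&\to R^\circ(\vec X,Y,T+1)
\end{align*}
Thus $\m{At}(c,t)$ is derivable iff $c\in L_t$.
For clean $H$ and $c\in L_i$, the fact $R^\circ(\vec b,c,t)$ is derivable iff $i\leq t$ and $R(\vec b,i)\in D_B\cup H$.

\paragraph{Formulas}
We use finitely many formulas built with $\wedge$, $\vee$ and non-vacuous object quantifiers from equalities between distinct object variables and atoms with time argument $T$ or $T+1$.
Each subformula $\psi$ gets a predicate $[\psi]$, whose object arguments are the free object variables $\vec X$ of $\psi$.
In the rules below, $\alpha$ is an atom, $\gamma$ is the conjunction of $\m{Same}(X,X)$ over the object variables $X$ of the head, and \m{Upto} is a new predicate for each universal subformula.
\begin{align*}
\alpha\wedge\gamma&\to[\alpha] &
\m{Same}(X,X)&\to[X=Y](X,X)\\
[\psi_1]\wedge[\psi_2]&\to[\psi_1\wedge\psi_2] &
[\psi_i]\wedge\gamma&\to[\psi_1\vee\psi_2]\quad(i=1,2)
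\end{align*}
\begin{align*}
[\psi](\vec X,Y)&\to[\exists Y\psi](\vec X)\\
\m{Min}^*(Y)\wedge[\psi](\vec X,Y)&\to\m{Upto}(\vec X,Y)\\
\m{Upto}(\vec X,Y)\wedge\m{Succ}^*(Y,Y')\wedge[\psi](\vec X,Y')&\to\m{Upto}(\vec X,Y')\\
\m{Upto}(\vec X,Y)\wedge\m{Max}^*(Y)&\to[\forall Y\psi](\vec X)
\end{align*}

For clean $H$, we say that a formula holds \emph{loosely} at $t$ if it is true under the following interpretation: $T$ is $t$, variables range over $\dom h$, atoms are true when derivable, and $\forall Y\psi$ means that \emph{every level contains an object satisfying $\psi$}.

We translate a first-order formula $\varphi$ over two copies of $\Gamma$ and $<$ into a formula $\varphi^\sharp$ of this kind.
Remove vacuous quantifiers, push negations to the atoms, and eliminate negated equalities and comparisons by trichotomy.
Then replace $=$ by \m{Same}, $<$ by \m{Less}, positive occurrences of $G$ by $G^+$, and $\neg G$ by $G^-$.
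The second copy of $\Gamma$ gets time argument $T+1$, and all other atoms get $T$.

\begin{lemma}
\label{lem:formulas}
Let $H$ be clean, with $L_0\neq\emptyset$.
\begin{enumerate}[(a)]
\item If $[\psi](\vec b,t)$ is derivable, then $\vec b$ lies in $\dom h$ and $\psi(\vec b)$ holds loosely at $t$.
\item If $\varphi$ is a sentence and $[\varphi^\sharp](t)$ is derivable, then $(M^t,M^{t+1})\models\varphi$.
\item If $L_0,\ldots,L_{n-1}$ are singletons and the last one contains a $\m{Max}^*$-object, then loose truth is ordinary truth over $\dom h$, and the converse of~(a) holds.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts~(a) and~(c) are by induction on $\psi$, where only universal quantifiers need comment.
The fact $[\forall Y\psi](\vec b,t)$ is derivable iff there is a $\m{Succ}^*$-walk $c_0,\ldots,c_j$ from a $\m{Min}^*$-object to a $\m{Max}^*$-object such that every $[\psi](\vec b,c_i,t)$ is derivable.
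In such a walk $c_i\in L_i$ and $j=n-1$, which gives~(a).
Under the assumption of~(c), the elements of $\dom h$ in order form a walk from a $\m{Min}^*$-object to a $\m{Max}^*$-object, which gives the converse.

For~(b), it suffices by~(a) to show that if $\varphi^\sharp(\vec b)$ holds loosely at $t$, then $\varphi(h(\vec b))$ holds in $(M^t,M^{t+1})$.
For literals this follows from the properties of clean sets noted above.
The connectives and the existential quantifier preserve the implication.
So does the universal quantifier, because each element of $[n]$ is the image of a level.
\end{proof}

\paragraph{The game}
Let $\vec X=X_1,\ldots,X_k$ and $\vec Y=Y_1,\ldots,Y_k$, and let $W$ be a new IDB predicate.
Define
\begin{align*}
\m{agree}(X,Y)&\;=\;(X=Y)\vee\m{Less}(X,Y)\vee\m{Less}(Y,X)\\
\m{sec}(\vec X)&\;=\;\bigwedge_{i<j}\m{agree}(X_i,X_j)\wedge\bigwedge_{R,\vec Z}\forall Y\bigl(\hat R^-(\vec Z,Y)\vee R^\circ(\vec Z,Y)\bigr)\\
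\m{next}(\vec X)&\;=\;\forall Y_1\ldots\forall Y_k\Bigl(W(\vec Y,T+1)\wedge\bigwedge_{i,j}\m{agree}(X_i,Y_j)\Bigr)\,,
\end{align*}
where $R$ ranges over $\Sigma$ and $\vec Z$ over all tuples of variables from $\vec X$ of the appropriate length.
The last rules of $\Pi_\CC$ are
\begin{align}
[\m{Halt}^\sharp\wedge\m{sec}](\vec X)&\to W(\vec X)\label{r:halt}\\
[\m{Step}^\sharp\wedge\m{sec}\wedge\m{next}](\vec X)&\to W(\vec X)\label{r:step}\\
[\m{Init}^\sharp](T+1)\wedge W(\vec X,T+1)\wedge\m{Now}^+(Y,T+1)\wedge\m{At}(Y,T)&\to P(T)\,.\label{r:goal}
\end{align}
The program is connected and negation-free.
We put $Q_\CC=\tuple{P(T),\Pi_\CC}$.

\subsection{Correctness}

\begin{proposition}[Soundness]
\label{prop:sound}
With $B$ and $H$ as above, if $H$ is clean and $\Pi_\CC\cup D_B\cup H\models P(\tau)$, then $B\in\CC$.
\end{proposition}
\begin{proof}
Since $H$ is clean, $P(\tau)$ is derived by rule~\eqref{r:goal}.
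Hence $L_\tau\neq\emptyset$, the relation \m{Now} of $M^{\tau+1}$ contains $\tau$, and some $W$-fact at $\tau+1$ is derivable.
By Lemma~\ref{lem:formulas}, $M^{\tau+1}\models\m{Init}$.

A derivation of a $W$-fact at $t$ ends with rule~\eqref{r:halt} or rule~\eqref{r:step}.
In the first case, $M^t\models\m{Halt}$.
In the second, $(M^t,M^{t+1})\models\m{Step}$ and the derivation contains one of a $W$-fact at $t+1$.
As derivations are finite, $M^{\tau+1},\ldots,M^{\tau+1+m}$ is a run for some $m$, which we take to be least.
All its structures carry the code of one situation $A\in\CC$ with $O_A=[n]$ and $\tau_A=\tau$, and $m\geq e_k(n)$.
We show that $h$ makes $B$ a $(k,m)$-cover of $A$.

First, suppose that $\m{sec}(\vec b)$ holds loosely at a time point $t$ of the run.
Objects in the same level satisfy \m{agree} only if they are equal, so $s_{\vec b}(h(b_i))=b_i$ defines a map $s_{\vec b}$.
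Let $R(\vec a,i)\in D_A$ with $\vec a$ in its domain, and put $\vec z=s_{\vec b}(\vec a)$.
Some $c\in L_i$ makes $\hat R^-(\vec z,c,t)$ or $R^\circ(\vec z,c,t)$ derivable.
The former is impossible, since $\hat R(\vec a,i)$ holds in $M^t$.
So $R(\vec z,i)\in D_B\cup H$, and $i\leq\tau$ gives $R(\vec z,i)\in D_B$.
Thus $s_{\vec b}$ is a section.

Next, we show by downward induction on $j=m,\ldots,0$ that $s_{\vec b}$ is $(m-j)$-good whenever $W(\vec b,\tau+1+j)$ is derivable.
Both rules for $W$ include \m{sec}, so $s_{\vec b}$ is a section, which settles the case $j=m$.
If $j<m$, then $M^{\tau+1+j}\not\models\m{Halt}$ by minimality of $m$.
So rule~\eqref{r:step} was used, and $\m{next}(\vec b)$ holds loosely.
Given a non-empty $V\subseteq[n]$ of size at most $k$, list it as a $k$-tuple $\vec a$, with repetitions if necessary.
There is a tuple $\vec c$ with $h(\vec c)=\vec a$ such that $W(\vec c,\tau+2+j)$ is derivable and \m{agree} holds between each entry of $\vec b$ and each entry of $\vec c$.
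Then $s_{\vec c}$ is defined on $V$, agrees with $s_{\vec b}$, and is $(m-j-1)$-good by induction hypothesis.
For $V=\emptyset$, restrict any of these sections.

Taking $j=0$ and restricting shows that the empty section is $m$-good.
By~\eqref{eq:closure}, $B\in\CC$.
\end{proof}

\begin{proposition}[Completeness]
\label{prop:compl}
Every $A\in\CC$ is in $\Cl(Q_\CC)$.
\end{proposition}
\begin{proof}
Identify $O_A$ with $[n]$, put $\tau=\tau_A$, and take a run $M_0,\ldots,M_m$ on the code of $A$.
Let $H$ contain the least element, greatest element and successor relation of $[n]$, as \m{Min}-, \m{Max}- and \m{Succ}-facts at time $\tau+1$.
For all $j\leq m$, $G\in\Gamma$ and $\vec a$, let it also contain $G^+(\vec a,\tau+1+j)$ if $G(\vec a)$ holds in $M_j$, and $G^-(\vec a,\tau+1+j)$ otherwise.

Then $H$ is clean and Lemma~\ref{lem:formulas}(c) applies.
The translations of \m{Init}, \m{Step} and \m{Halt} hold at the corresponding time points of the run.
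All pairs of objects satisfy \m{agree}.
All tuples satisfy \m{sec} throughout the run, because $\hat R$ describes $D_A$.
By downward induction on $j$, rules~\eqref{r:halt} and~\eqref{r:step} derive $W(\vec a,\tau+1+j)$ for all $\vec a$.
Rule~\eqref{r:goal} then gives $\Pi_\CC\cup D_A\cup H\models P(\tau)$.

If also $\Pi_\CC\cup H\models P(\tau)$, then Proposition~\ref{prop:sound} would put the blank situation $\tuple{O_A,\tau,\emptyset}$ in $\CC$, contradicting~(ii).
So $H$ is a witness.
\end{proof}

Since every witness is clean, these propositions give $\Cl(Q_\CC)=\CC$.
This completes the proof of Theorem~\ref{thm:closed}.

\subsection{The open reading}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
The class $\Op(Q)$ consists of the situations that have a padding in $\Cl(Q)$, so it is recursively enumerable.
Let $A\in\Op(Q)$.
By Theorem~\ref{thm:closed}, some padding of $A$ is a model of a pattern $q'$ of width at most $k$ whose models are all in $\Cl(Q)$, where $k$ depends only on $Q$.
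Obtain $q$ by deleting the variables that occur in no atom, together with their inequalities.
Then $A$ is a model of $q$.
Every model of $q$ can be padded to a model of $q'$, and so is in $\Op(Q)$.
As no blank situation is in $\Op(Q)$, the pattern $q$ has an atom and is proper.

Conversely, let $\CC$ be a recursively enumerable union of proper patterns of width at most $k$.
Membership in $\CC$ is unaffected by renaming and padding, and is preserved by adding facts.
A \emph{quotient} of a proper pattern $q$ is a situation obtained by identifying some variables without violating an inequality, reading variables as objects and atoms as facts, and padding as little as necessary.
Up to renaming, there are finitely many quotients.
Each is a model of $q$, and every model of $q$ contains a renamed copy of the facts of one of them.
So all models of $q$ are in $\CC$ iff all its quotients are.
We can therefore effectively enumerate the proper patterns of width at most $k$ whose models are all in $\CC$, and their union is $\CC$.

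Let $\CC'$ consist of the situations $B$ that are models of a pattern printed within the first $|O_B|$ steps of a Turing machine performing this enumeration.
This class is in PSPACE and has no blank member.
Suppose that $B\in\CC'$ by virtue of $q$, and let $n=|O_B|$.
Then $q$ has at most $n$ variables, so it has a tree of bags of size at most $k$ with at most $n$ nodes.
Add $n$ new variables, required to differ from each other, and place each in its own bag below the root.
The result is a $(k,e_k(n))$-pattern with $B$ as a model.
Its models satisfy $q$ and have at least $n$ objects, so they are in $\CC'$.

By Theorem~\ref{thm:closed}, $\CC'=\Cl(Q)$ for some $Q$.
A situation has a padding in $\CC'$ iff it is in $\CC$, and therefore $\Op(Q)=\CC$.
\end{proof}

\subsection{Consequences}

The \emph{last slice} of $A$ is the relational structure formed by its facts with timestamp $\tau_A$.

\begin{corollary}
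\label{cor:undec}
Let $\Sigma$ contain \m{Link}.
For each recursively enumerable set $K$ of positive integers, there is a negation-free query $Q$ such that $A\in\Op(Q)$ iff the last slice of $A$ has a simple \m{Link}-cycle whose length is in $K$.
If $K$ is undecidable, then so is $\Op(Q)$, and no computable function of $A$ bounds the size of a smallest witness.
\end{corollary}
\begin{proof}
Cycles have width at most $3$, so Theorem~\ref{thm:open} applies.
A computable bound would tell us how far to pad $A$ before applying Proposition~\ref{prop:pspace}.
\end{proof}

\begin{corollary}
\label{cor:preimage}
Let $\CC$ be the open or closed support class of a negation-free query.
There is $k$ such that, for each $A\in\CC$, some $B\in\CC$ with $\tau_B=\tau_A$ has facts of treewidth less than $k$ that a map on objects sends into $D_A$.
\end{corollary}
\begin{proof}
Take the pattern that Theorem~\ref{thm:closed} or~\ref{thm:open} provides for $A$, read its variables as distinct objects, and pad if necessary.
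The result is a model of the pattern.
\end{proof}

\begin{example}
In Example~\ref{ex:net}, support required the routers on a walk to be pairwise distinct.
Suppose that we ask instead for a walk from a source to a destination on which any two distinct routers are related by a predicate $\m{Trust}\in\Sigma$.
Let $A$ consist of a single path of $m$ routers from its only source to its only destination, all trusting each other.
If $B$ has the property and maps into $A$, then its walk visits at least $m$ distinct routers.
These form a clique, so $B$ has treewidth at least $m-1$.
Since $m$ is arbitrary, no negation-free query has this support class, in either reading.
\eoe
\end{example}

\begin{corollary}
Let $\mathbb T$ be a finite non-empty structure for the predicates in $\Sigma$, taken without their time arguments.
Consider the situations whose last slice has no homomorphism to $\mathbb T$.
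They form the support class of a negation-free query, in either reading, iff the absence of a homomorphism to $\mathbb T$ is definable in plain Datalog.
In particular, unsolvability of systems of linear equations modulo~$2$, with three variables per equation, is not such a support class.
\end{corollary}
\begin{proof}
Feder and Vardi~\cite{FV} show that Datalog definability is equivalent to the following: for some $k$, each finite structure with no homomorphism to $\mathbb T$ receives a homomorphism from such a structure of treewidth less than $k$.
They also show that linear equations modulo~$2$ fail this condition.
Corollary~\ref{cor:preimage} thus gives one direction.
For the other, run the Datalog program on each slice separately.
It does not derive its goal from an empty slice, so a witness exists iff the goal follows from the last slice.
\end{proof}

\section{Adding negation}
\label{sec:neg}

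We now allow negated atoms in bodies, provided that their variables also occur in positive atoms of the same body.
A program is \emph{$T$-stratified}~\cite{CGN} if splitting each predicate into one predicate per time point gives a stratified infinite program.
Such a program has a unique answer set over each stream.
Every stratified program is $T$-stratified.

We consider only the closed reading, so all streams are over $O_A$.
As in~\cite{CGN}, hypotheses are now literals, and they must guarantee the answer however the stream continues.
We interpret the condition $\Pi\cup H\not\models P(\tau)$ by quantifying over all streams, as that work does when defining evidence.

\begin{definition}
A \emph{witness} in $A$ is a finite set $H$ of ground EDB literals over $O_A$, with timestamps greater than $\tau_A$, such that:
\begin{itemize}
\item $P(\tau_A)$ holds over every stream that satisfies $H$ and has history $D_A$ at time $\tau_A$;
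\item $P(\tau_A)$ fails over some stream that satisfies $H$.
\end{itemize}
The class $\Cl(Q)$ consists of the situations that have a witness.
\end{definition}

For negation-free programs this gives the same class as before, since the positive part of a witness is again a witness.
A witness yields a supported answer by first minimizing $H$, and then taking as evidence a minimal sufficient subset of the literals that describe the history.

\begin{theorem}
\label{thm:neg}
A class $\CC$ of situations equals $\Cl(Q)$ for some connected $T$-stratified query $Q$ iff $\CC$ is in EXPSPACE and is closed under renaming of objects.
In that case $Q$ can be chosen stratified.
\end{theorem}

\subsection{The upper bound}

We use a theorem of Vardi~\cite{Vardi98}, specialized to infinite words.
A two-way alternating B\"uchi automaton with $m$ states has an equivalent one-way nondeterministic B\"uchi automaton with $2^{\mathrm{poly}(m)}$ states.
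The latter can be constructed in time polynomial in this number and in the size of the given automaton.

\begin{proof}[Proof of necessity in Theorem~\ref{thm:neg}]
Closure under renaming is immediate.
Let $A$ have $n$ objects, and put $\tau=\tau_A$.
Write a stream and a set of facts $J$ as an infinite word with one letter per time point, marking the first letter.
The set $J$ is the answer set iff it contains the stream, is closed under the ground rules, and has only elements with a finite derivation from the stream, where negative literals are evaluated in $J$.

A two-way alternating B\"uchi automaton with polynomially many states checks these conditions, and also that $P(\tau)\notin J$.
One copy moves right forever in an accepting state, and launches the checks for each time point.
To derive a fact that is not in the stream, a copy chooses a ground rule with that head and sends a copy to each body literal.
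Such a copy remembers the literal without its timestamp, together with a bounded counter.
This suffices because, by connectedness, the literal is at a bounded distance from the head or from the first letter.
Closure under a ground rule is checked by visiting its head or a false body literal.
The states of these copies are not accepting, so derivations must be finite.

Apply Vardi's theorem, project away $J$ and the mark, and delete the states from which no word is accepted.
We obtain, in exponential time, an automaton $\mathcal N$ that has a run on a finite sequence of slices iff this sequence begins a stream over which $P(\tau)$ fails.

A witness $H$ can be assumed to describe a finite sequence $w$ of slices completely.
Indeed, take a stream that satisfies $H$ and fails $P(\tau)$, and replace $H$ by the complete description of that stream from $\tau+1$ to the last timestamp in $H$.
Hence $A\in\Cl(Q)$ iff there are sequences $v$ and $w$, with $v$ of length $\tau+1$, such that $\mathcal N$ has a run on $vw$ but none on the slices of $D_A$ followed by $w$.
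We guess $v$ and $w$ letter by letter, keeping two sets of states of $\mathcal N$.
By Savitch's theorem, $\Cl(Q)$ is in EXPSPACE.
\end{proof}

\subsection{The construction}

The hypotheses will spell out a computation, one tape cell per time point.
Corresponding cells of consecutive configurations are then exponentially far apart.
The program compares them at a single position, chosen by a part of the stream that no finite set of hypotheses can control.

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:neg}]
Let $c$ exceed $|\Sigma|$ and all arities in $\Sigma$.
Given a linear order on $n$ objects, an \emph{address} is a tuple of $c$ relations of arity $c$, read lexicographically as a binary number below $N=e_c(n)$.
After adding dummy arguments and empty relations, the code of $A$ is an address $a(A)$.

For large enough $c$, there is a deterministic one-tape machine with the following behaviour.
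It starts on the first of $N$ cells, with both ends flagged and only cell $a(A)$ marked, never leaves these cells, and accepts iff $A\in\CC$.
It recovers $n$ and $A$ by counting, and then decides $\CC$ in space $O(N)$, which a larger alphabet reduces to $N$.
A \emph{symbol} records the content of a cell, its flags, and the state if the head is there.
The next symbol of a cell is determined by its own symbol and those of its neighbours, and the flags tell which neighbours exist.

We use the following additional EDB predicates:
\begin{itemize}
\item \m{Start}, \m{Stop}, \m{Test} and one predicate per symbol, with no object arguments;
\item \m{Dom} and $Z_0$, with one object argument, and \m{Lt}, with two;
\item $\m{Ad}_1,\ldots,\m{Ad}_c$, giving the address of a slice, and $Z_1,\ldots,Z_c$, all with $c$ object arguments.
\end{itemize}
The program spreads \m{Dom} and \m{Lt} from the first slice containing \m{Start}.
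It spreads $Z_0,\ldots,Z_c$ from the last slice containing \m{Test}, leaving them empty if there is no such slice.
From \m{Lt} it defines least elements and successors in \m{Dom}.
It applies the rules for \m{At} and $R^\circ$ to these, and spreads the values of \m{At} and $R^\circ$ from the time point before the first \m{Start}.
When that time point is $\tau_A$ and \m{Lt} linearly orders $\m{Dom}=O_A$, this makes $a(A)$ available at all times.

The program derives $P(t)$ iff the following conditions hold, where \m{Dom}, \m{Lt} and $Z_i$ denote the spread relations.
\begin{enumerate}[(1)]
\item The first \m{Start} is at $t+1$, and there is a first \m{Stop}, at some $\ell\geq t+1$.
\item \m{Lt} is a strict partial order on \m{Dom}, $Z_0\subseteq\m{Dom}$, and each element of $Z_0$ is comparable with each element of $\m{Dom}\setminus Z_0$.
\item Each slice from $t+1$ to $\ell$ carries exactly one symbol.
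Their addresses start at $0$, increase by one modulo $N$, and end at $N-1$.
The first $N$ of them spell the initial configuration, and one of them carries the accepting state.
\item If $u<u'$ are consecutive among those slices from $t+1$ to $\ell$ that have address $(Z_1,\ldots,Z_c)$, then the symbol at $u'$ is the one determined by the symbols at $u$ and its neighbours.
\end{enumerate}
Conditions~(3) and~(4) need to have the stated meaning only when \m{Lt} linearly orders $\m{Dom}=O_A$.
In that case, equality and succession of addresses are first-order definable with quantifiers over \m{Dom}, and without equality of objects, which coincides with incomparability.
The initial symbol of a cell depends only on whether its address is $0$, $N-1$ or $a(A)$.

All the conditions, and the selection of first and last slices, can therefore be written with Boolean connectives, quantifiers over \m{Dom} or $Z_0$, and the operators ``next'', ``previous'', ``until'' and ``since''.
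Each construct translates into connected rules that use the predicates of its subformulas.
Negation is made safe by the range of each object variable and by a predicate that holds at all time points.
The formula ``$\varphi$ until $\psi$'' becomes $\psi(T)\to U(T)$ and $\varphi(T)\wedge U(T+1)\to U(T)$, and ``since'' is symmetric.
No recursion passes through negation, so the program is stratified.

Suppose that $A\in\CC$, and put $\tau=\tau_A$.
Let $H$ completely describe slices $\tau+1,\ldots,\ell$ that order $O_A$ and spell the accepting computation, with \m{Start} and \m{Stop} at the two ends.
Every stream with history $D_A$ that satisfies $H$ meets (1)--(4) for $t=\tau$, whatever the relations $Z_i$ are.
Adding or removing one $\Sigma$-fact at time $0$ changes the code of the history and falsifies~(3).
So $H$ is a witness.

Conversely, let $H$ be a witness and let $H^+$ be its positive part.
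Some stream satisfies $H$, and therefore so does $D_A\cup H^+$.
Over this stream $P(\tau)$ holds, so~(1) determines $\ell$.
Now add a slice after all timestamps in $H$, containing \m{Test} and arbitrary relations $Z_0,\ldots,Z_c$.
The new stream still satisfies $H$ and is unchanged up to $\ell$, so (2)--(4) hold for every choice of these relations.
Taking each singleton for $Z_0$ shows that $\m{Dom}=O_A$ and that \m{Lt} is linear.
Taking each address for $(Z_1,\ldots,Z_c)$ shows that slices $\tau+1,\ldots,\ell$ spell an accepting computation from the initial configuration for $A$.
Hence $A\in\CC$.
\end{proof}

\begin{corollary}
In the closed reading, there is a connected stratified query whose support class is EXPSPACE-complete.
There is also one that has a witness in every situation, but only witnesses with at least $2^{2^n}$ elements when there are $n$ objects.
\end{corollary}
\begin{proof}
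For the first claim, encode a binary word by recording which slices of the history are empty.
For the second, apply the construction to the class of all situations, with a machine that counts to $2^N$ before accepting.
The last paragraph of the proof shows that $H^+$ contains the whole computation.
\end{proof}

Without negation, Proposition~\ref{prop:pspace} shows that exponentially many hypotheses always suffice in the closed reading.

\section{Related work and discussion}
\label{sec:rw}

Supported answers and $T$-stratification are due to Cruz-Filipe, Gaspar and Nunes~\cite{CGN}.
Their complexity results concern one step of an online algorithm, which applies when a pre-processing phase terminates.
Our results concern the declarative notion, and place no restriction on positive recursion.

\paragraph{Stream reasoning}
The closest earlier results are those of Ronca et al.~\cite{Ronca}.
They show that deciding whether future facts can change the answers at a time point is PSPACE-complete in data complexity, using the fact that all new objects can be merged into one.
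Witnesses do not allow this, since merging objects may make the hypotheses sufficient on their own.
They also show that deciding whether part of a history can be forgotten is undecidable, by a reduction from Datalog containment~\cite{Shmueli} in which the query is part of the input.
The absence of a witness says that the whole history can be forgotten as far as $P(\tau)$ is concerned.
Corollary~\ref{cor:undec} gives undecidability of this condition for a fixed query, and Theorem~\ref{thm:open} identifies all the classes that occur.

\paragraph{Abduction}
Hypotheses are abductive explanations, and evidence resembles the minimal supports used in database causality~\cite{BS,TS}.
In those works, explanations are selected from a finite set of facts given with the input.
Here they range over an unbounded future, which gives them room to hold computations.

\paragraph{Expressive power}
Rudolph and Thomazo~\cite{RT} show that existential rules express all recursively enumerable queries closed under homomorphisms, and Bourgaux et al.~\cite{BCKRT} treat the decidable ones.
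We borrow from this line of work the idea of guessing a possibly collapsed order together with complements of relations.
Rules that make a query succeed on a faulty encoding go back at least to Gaifman et al.~\cite{GMSV}.
The outcome here is different: open support classes need not be closed under homomorphisms, and they omit some homomorphism-closed classes in polynomial time.

The connection between Datalog, pebble games and treewidth is classical~\cite{KV,FV,DKV}.
Our map $h$ enforces inequalities without increasing width, as colourings do in~\cite{AYZ,PY}.
What we add is that support is preserved by the resulting game, and that a single negation-free program can play it against a situation described by the hypotheses.

\paragraph{Negation}
Hypotheses that guarantee an answer correspond to the good prefixes of Kupferman and Vardi~\cite{KuV}.
Letting an arbitrary continuation select the position to be checked is an idea familiar from lower bounds for such prefixes and for liveness in linear temporal logic~\cite{KuV,DMW}.
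There the formula varies.
Theorem~\ref{thm:neg} uses one program for all sizes of unordered input, and also uses the continuation to certify the order.
For comparison, fact entailment in the related language DatalogMTL with stratified negation is PSPACE-complete in data complexity~\cite{TWCK}.

\section{Conclusions and future work}
\label{sec:concl}

We characterized the properties of a history that are expressed by the existence of a supported answer, for yes/no queries without object constants.
Without negation, hypotheses supply inequalities and computation, but the history can be inspected only through patterns of bounded width.
Over a given finite set of objects, stratified negation removes this limitation and raises the complexity from PSPACE to EXPSPACE.

Our characterizations do not cover negation in the open reading, or closed readings in which the history is much longer than the number of objects.
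Our constructions also use predicates on which the history is silent.
The necessary conditions still hold when $\Sigma$ contains all EDB predicates of the program, and we leave open which classes arise in that case.

\end{document}
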